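# Joint Versus Conditional Accuracy in Multi-Response Linear Discriminant Analysis: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-response linear discriminant analysis (LDA) has a joint Bayes' rule, which predicts all $M$ responses, and conditional Bayes' rules, which predict one response given the others. This article asks how accurate the joint rule can be when every conditional problem is hard. For independent binary responses with additive effects, we prove that the joint accuracy is at most the product of the conditional accuracies. With interactions, this product law fails by a wide margin. Suppose the conditional discriminant directions are $s$-sparse with Mahalanobis length at most a fixed $\Delta$, and there are $p\ge M^2$ predictors. Then minus the logarithm of the largest possible joint accuracy has exact order $\sqrt M+M/\sqrt{s\log p}$. The upper bound on accuracy allows any covariance matrix and dependent, multi-class responses. For growing $\Delta$, we determine the exponent up to a factor $1+\Delta^2$. It follows that interactions cannot move the first-order threshold $\Delta^2=8\log M$ for accurate joint classification. The same theorem determines the order of the residual min-entropy of a database under the Gaussian mechanism, for the worst query.

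**Keywords:** Bayes Error, Discriminant Analysis, Multi-Label Classification, Reverse Hypercontractivity, Sparsity

## 1. Introduction

A predictor $\mathbf X\in\mathbb R^p$ can be used to classify a categorical response $\mathbf Y=(Y_1,\ldots,Y_M)$ in more than one way. Extending the sparse multi-class LDA of Mai et al. (2019), Deng, Zhang and Molstad (2024) treat two tasks under a single Gaussian model: joint classification of $\mathbf Y$ from $\mathbf X$, and conditional classification of $Y_m$ from $(\mathbf X,\mathbf Y_{-m})$. Each task has its own discriminant coefficient tensor, and the conditional tensors are differences of the joint one. Restrictions on the conditional problems must therefore restrict the joint problem. In this article, we ask how much. If every conditional Bayes' rule errs with probability at least $\varepsilon$, how often can the joint Bayes' rule be correct?

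The natural guess is a product law, $(1-\varepsilon)^M$. The oracle errors in Tables A.1, A.4, A.7 and A.10 of Deng et al. (2024) agree with it. Their four bivariate designs have joint accuracies 0.926, 0.879, 0.901 and 0.888, while the products of the conditional accuracies are 0.947, 0.879, 0.941 and 0.889.

Existing classification theory does not settle the question. Deng et al. (2024) bound the estimation error for two responses with fixed numbers of categories. Keith-Norambuena and Bekios-Calfa (2026) study subspace estimation, mainly under additive label effects. Dembczyński et al. (2012) compare joint with marginal prediction. Abramovich and Pensky (2019) treat Gaussian classification with many classes through the minimum distance between class means, without a product structure on the labels.

The closest earlier result comes from data privacy. Alvim et al. (2011) prove a sharp product law when the likelihood ratio between neighboring label combinations is bounded; see also Barthe and Köpf (2011). Gaussian likelihood ratios are unbounded, so their theorem does not cover LDA. For Gaussian-type privacy guarantees, bounds on mutual information (Bun and Steinke, 2016) and on pairwise tests (Dong et al., 2022) are available. We show that the latter cannot give the correct order here.

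We prove that the product law holds for additive effects and fails in general. For fixed $\varepsilon$, the best joint accuracy of an LDA model is exponentially small only in $\sqrt M$. If each conditional rule uses at most $s$ of the $p$ predictors, the exponent becomes $\sqrt M+M/\sqrt{s\log p}$. Thus $s\log p$, which usually measures the difficulty of estimation, also governs the best attainable Bayes accuracy.

Several of our tools are borrowed. We smooth a classifier by reverse hypercontractivity (Borell, 1982), following Liu et al. (2018), and we use an inequality of Vitale (1996). Our construction uses the random partitions of Calinescu et al. (2005), the idea of Mendel and Naor (2007) of keeping the points that are well inside their clusters at every scale, and sectioned sparse codewords as in Joseph and Barron (2012).

Section 2 sets up the model and states the product law. Section 3 constructs the models that violate it. Section 4 gives the main theorem, and Section 5 discusses non-Gaussian predictors and earlier bounds. All proofs are in the Appendix.

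## 2. Model

### 2.1 Multi-Response LDA Model and Notation

Let $[c]=\{1,\ldots,c\}$ and $\mathcal Y=[c_1]\times\cdots\times[c_M]$, where each $c_m\ge2$. The multi-response LDA model is

$$\mathbf X\mid(\mathbf Y=y)\sim \mathrm N_p(\boldsymbol\mu_y,\boldsymbol\Sigma),\qquad \Pr(\mathbf Y=y)=\pi_y>0,\qquad y\in\mathcal Y, \tag{1}$$

with $\boldsymbol\Sigma$ positive definite. We write $\boldsymbol\Theta=(\pi,\boldsymbol\mu,\boldsymbol\Sigma)$. Binary responses are coded as $\{0,1\}$.

Let $d(y,y')$ be the Hamming distance, and call $y$ and $y'$ *neighbors* if $d(y,y')=1$. We use $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. The standard normal density and distribution function are $\varphi$ and $\Phi$. Entropy, mutual information and Kullback–Leibler divergence are denoted by $\mathrm H$, $\mathrm I$ and $\mathrm{KL}$, and logarithms are natural.

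### 2.2 Bayes' Rules and Their Accuracies

Fix a baseline $y^0\in\mathcal Y$. The joint discriminant coefficient tensor has fibers $\boldsymbol\beta_y=\boldsymbol\Sigma^{-1}(\boldsymbol\mu_y-\boldsymbol\mu_{y^0})$. The joint Bayes' rule has accuracy

$$\mathrm{Acc}(\boldsymbol\Theta)=\max_{\phi:\,\mathbb R^p\to\mathcal Y}\Pr\{\phi(\mathbf X)=\mathbf Y\}.$$

A conditional Bayes' rule only compares neighbors $y,y'$. It does so through the direction

$$\boldsymbol\theta_{yy'}=\boldsymbol\beta_{y'}-\boldsymbol\beta_y .$$

The fibers of the conditional discriminant coefficient tensors of Deng et al. (2024) are of this form. For binary responses and uniform $\pi$, the conditional Bayes error between $y$ and $y'$ is $\Phi\{-(\boldsymbol\theta_{yy'}^\top\boldsymbol\Sigma\boldsymbol\theta_{yy'})^{1/2}/2\}$.

### 2.3 Connection to Additive Models

Without interactions, the guess of Section 1 is correct.

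**Proposition 1** *Suppose $Y_1,\ldots,Y_M$ are independent and binary, and $\boldsymbol\mu_y=\boldsymbol\mu_0+\sum_my_m\boldsymbol\delta_m$. Let $\varepsilon_m$ be the Bayes error for classifying $Y_m$ from $(\mathbf X,\mathbf Y_{-m})$. Then*

$$\mathrm{Acc}(\boldsymbol\Theta)\le\prod_{m=1}^M(1-\varepsilon_m),$$

*with equality if $\boldsymbol\delta_m^\top\boldsymbol\Sigma^{-1}\boldsymbol\delta_l=0$ for all $m\ne l$.*

We call the model with uniform $\pi$, $\boldsymbol\Sigma=\mathbf I_p$ and $\boldsymbol\mu_y=(\Delta y,\mathbf 0)$ the *orthogonal model*. Its accuracy is $\Phi(\Delta/2)^M$.

## 3. Methodology

We now construct binary models with uniform $\pi$ and $\boldsymbol\Sigma=\mathbf I_p$ that are far more accurate than the orthogonal model, although none of their conditional problems is easier.

The idea is that $r$ steps of constant length in a common direction build a signal of length about $r$, which carries about $r^2$ nats. About $\sqrt M$ steps therefore suffice to identify a label combination. We give such a signal to a set of *core* combinations and let it fade with the distance from that set. Room must be left for the fading, and this makes the core small. Keeping all core points $\sqrt M$ apart would lose a logarithmic factor in the exponent. We avoid this loss by identifying a core point in stages, through clusters of decreasing radius.

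### 3.1 Core Label Combinations

Fix positive integers $J$ and $r_1,\ldots,r_J$. Put

$$R_i=r_i+\cdots+r_J,\qquad R_{J+1}=0,\qquad \rho_i=\lfloor16^{-i}M\rfloor .$$

For each level $i\in[J]$, fix an ordering of $\{0,1\}^M$. The *center* $z_i(y)$ is the first point in this ordering that lies within distance $\rho_i+2R_i$ of $y$. The core is

$$\mathcal C=\{y:\ d(y,z_i(y))=\rho_i\text{ for every }i\in[J]\}. \tag{2}$$

### 3.2 Class Means

Given $s\ge2$ and $\Delta>0$, let $\eta=\min(\Delta,1)/2$ and $\lambda=(\Delta^2-\eta^2)^{1/2}$. A *ramp of duration $r$* is a vector-valued function $\mathbf g$ on the integers such that $\mathbf g(t)=\mathbf 0$ for $t\le0$, $\mathbf g(t)=\mathbf g(r)$ for $t\ge r$, and

$$\|\mathbf g(t+1)-\mathbf g(t)\|_0\le s-1,\qquad\|\mathbf g(t+1)-\mathbf g(t)\|\le\eta\qquad\text{for all }t.$$

Its *endpoint* is $\mathbf g(r)$.

Give each level $i$ its own block of predictors. For each $z\in\{0,1\}^M$, choose a ramp $\mathbf g_{i,z}$ of duration $r_i$ in that block. Let $y^*$ be a point of $\mathcal C$ nearest to $y$, and let $d_y=d(y,y^*)$. We define

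$$\boldsymbol\mu_y=\Big(\lambda y,\ \ \mathbf g_{1,z_1(y^*)}(R_1-d_y),\ \ldots,\ \mathbf g_{J,z_J(y^*)}(R_J-d_y),\ \ \mathbf 0\Big). \tag{3}$$

If $\mathcal C$ is empty, all ramp blocks are set to zero.

**Proposition 2** *For any orderings and ramps, the model (3) satisfies $\|\boldsymbol\theta_{yy'}\|_0\le s$ and $\lambda\le\|\boldsymbol\theta_{yy'}\|\le\Delta$ for all neighbors $y,y'$.*

In Appendix C, the orderings and the endpoints are chosen at random.

## 4. Statistical Properties

Our upper bound on accuracy holds under the following assumptions.

**A1.** $\|\boldsymbol\theta_{yy'}\|_0\le s$ for all neighbors $y,y'$.

**A2.** $\boldsymbol\theta_{yy'}^\top\boldsymbol\Sigma\boldsymbol\theta_{yy'}\le\Delta^2$ for all neighbors $y,y'$.

**A3.** $\Pr(Y_m=y_m\mid\mathbf Y_{-m}=y_{-m})\ge v_\pi$ for all $m$ and $y$, where $v_\pi\in(0,1/2]$ is a constant.

Assumption **A1** is the sparsity that the conditional penalty of Deng et al. (2024) encourages. It is vacuous when $s\ge p$. Assumptions **A2** and **A3** together say that no conditional problem is too easy. They permit strongly dependent responses, and they place no condition on the eigenvalues of $\boldsymbol\Sigma$.

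Define

$$\varepsilon=\Phi(-\Delta/2),\qquad k=M\varepsilon,\qquad\psi(x)=\sqrt x+\frac{x}{\sqrt{s\log p}},\qquad\Psi=\min\left\{k,\ \frac{\psi(k)}{\min(\Delta,1)}\right\}.$$

For binary responses and uniform $\pi$, **A2** says exactly that every conditional Bayes error is at least $\varepsilon$, for every value of the other responses. The product law would give an exponent of order $k$.

**Theorem 1** *Let $M,s,p\ge2$ be integers and let $\Delta>0$.*

*(i) There is a constant $v_1>0$, depending only on $v_\pi$, such that every model (1) satisfying **A1**–**A3** has*

$$\mathrm{Acc}(\boldsymbol\Theta)\le\exp\left(-\frac{v_1\Psi}{1+\Delta^2}\right).$$

*(ii) There is an absolute constant $v_2$ such that, if $p\ge M^2$, some model with binary responses, uniform $\pi$ and $\boldsymbol\Sigma=\mathbf I_p$ satisfies **A1**–**A3** and has*

$$\mathrm{Acc}(\boldsymbol\Theta)\ge\exp(-v_2\Psi).$$

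Let $\mathrm{Acc}^*$ be the supremum of $\mathrm{Acc}(\boldsymbol\Theta)$ under **A1**–**A3**, over all choices of $c_1,\ldots,c_M$. The two exponents match up to constants whenever $\Delta$ is bounded above. In particular, for fixed $\Delta$ and uniformly over $s\ge2$ and $p\ge M^2$,

$$-\log\mathrm{Acc}^*\ \asymp\ \sqrt M+\frac{M}{\sqrt{s\log p}}. \tag{4}$$

The exponent is $\sqrt M$ once $s\log p\ge M$. It is $o(M)$ even when $s=2$, so the product law already fails when every conditional rule uses only two predictors.

Despite this gain, interactions do not reduce, to first order, the signal needed for joint classification to succeed.

**Proposition 3** *Let $M\to\infty$ with $s\ge2$ and $p\ge M^2$.*

*(a) If $\Delta^2\ge8\log M$, then $\mathrm{Acc}^*\to1$.*

*(b) If $\Delta^2\le8\log M-21\log\log M$, then $\mathrm{Acc}^*\to0$.*

*(c) If $\Delta^2=\gamma\log M$ for a fixed $\gamma\in(0,8)$ and $s\ge M$, then $-\log\mathrm{Acc}^*=M^{1/2-\gamma/16+o(1)}$.*

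In the setting of (c), the orthogonal model has exponent $M^{1-\gamma/8+o(1)}$. Interactions thus take the square root of the exponent throughout this range.

The gain in (4) cannot be spread evenly over the label combinations. For a classifier $\phi$, let $\alpha_y=\Pr\{\phi(\mathbf X)=y\mid\mathbf Y=y\}$ be its accuracy on $y$.

**Proposition 4** *Under **A2** and **A3**, there is a constant $v_3>0$, depending only on $v_\pi$, such that every classifier satisfies*

$$\min_y\alpha_y\le\prod_y\alpha_y^{\pi_y}\le\exp\left(-\frac{v_3k}{1+\Delta^2}\right).$$

For fixed $\Delta$, the best worst-class accuracy therefore has exponent of order $M$, as in the orthogonal model.

## 5. Extensions and Comparisons

### 5.1 Extension to Non-Gaussian Predictors

Let $P_y$ be the law of $\mathbf X$ given $\mathbf Y=y$. Under (1) and **A2**, the Neyman–Pearson lemma gives

$$P_y(E)\le\Phi\big[\Phi^{-1}\{P_{y'}(E)\}+\Delta\big]\quad\text{for all neighbors }y,y'\text{ and events }E. \tag{5}$$

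Condition (5) makes sense for arbitrary distributions. It is the Gaussian differential privacy of Dong et al. (2022). On its own, it permits much higher accuracy.

**Proposition 5** *Let $\mathbf Y$ be uniform on $\{0,1\}^M$, and let $\mathrm{Acc}^\dagger$ be the supremum of the joint Bayes accuracy over all families $(P_y)$ satisfying (5). For fixed $\Delta$, as $M\to\infty$,*

$$\{1+o(1)\}\frac{\log^2M}{8\Delta^2}\le-\log\mathrm{Acc}^\dagger\le\{1+o(1)\}\frac{\log^2M}{2\Delta^2}.$$

Hence no argument based only on (5) can prove Theorem 1(i). The proof has to use the Gaussian structure shared by all the classes.

### 5.2 Comparison to Past Work

Table 1 places our results next to that of Alvim et al. (2011).

| Restriction on the class distributions | Order of $-\log(\text{best accuracy})$ | Source |
|---|---|---|
| Bounded likelihood ratios between neighbors | $M$ | Alvim et al. (2011) |
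| Additive LDA with **A2** | $M$ | Proposition 1 |
| LDA with **A1** and **A2**, $p\ge M^2$ | $\sqrt M+M/\sqrt{s\log p}$ | Theorem 1 |
| LDA with **A2**, $p$ unrestricted | $\sqrt M$ | Theorem 1 |
| Condition (5) only | $\log^2M$ | Proposition 5 |

Table 1: Best joint accuracy for uniform binary responses and fixed signal strength.

In the setting of Table 1, Fano's inequality and the bound $\mathrm H(\mathbf Y\mid\mathbf X)\ge\sum_m\mathrm H(Y_m\mid\mathbf X,\mathbf Y_{-m})$ give only $\mathrm{Acc}\le1-2\varepsilon+1/M$. The sharper Fano inequalities of Liu et al. (2018) have a remainder that grows like the square root of the dimension. Our proof replaces that remainder by a small change of the noise level, so it remains useful for arbitrarily large $p$.

Theorem 1 can also be read as a privacy statement. Regard $y$ as a uniformly random $M$-bit database and $\boldsymbol\mu_y$ as a query with $\ell_2$-sensitivity at most $\Delta$, released with standard Gaussian noise. The min-entropy leakage is $M\log2+\log\mathrm{Acc}$. For fixed $\Delta$, the worst query leaks all of the min-entropy except an amount of order $\sqrt M$. Under pure differential privacy, a constant fraction always remains (Alvim et al., 2011, Theorem 1).

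We have not determined the constant in (4), nor closed the factor $1+\Delta^2$ between the two parts of Theorem 1 when $\Delta\to\infty$. Our results concern known parameters, and part (ii) makes no claim that its models are easy to estimate.

## Appendix A. Overview of Appendices

Appendix B proves Propositions 1–5, and Appendix C proves Theorem 1. Appendix C uses Proposition 2. The proofs of Propositions 3 and 4 use Appendix C.

The letters $b$ and $C$ denote positive constants that may change from line to line. They may depend on $v_\pi$ in upper bounds on accuracy and are absolute otherwise. The letter $N$, with or without decorations, denotes a standard normal variable or vector.

## Appendix B. Proof of Propositions

### B.1 Proof of Proposition 1

We first prove a one-dimensional inequality.

**Lemma A.1** *Let $f(x)=\max_iw_i\varphi(x-t_i)$ be a finite maximum with all $w_i>0$. Let $\delta\ge0$, and let $\varepsilon_0$ be the Bayes error between $\mathrm N(0,1)$ and $\mathrm N(\delta,1)$ with prior probabilities $q_0,q_1$. Then*

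$$\int\max\{q_0f(x),\,q_1f(x-\delta)\}\,dx\le(1-\varepsilon_0)\int f(x)\,dx .$$

**Proof of Lemma A.1.** Normalize so that $\int f=1$, and put $g=f'/f$. The line splits into finitely many intervals, on each of which $g(x)=t_i-x$ for some $i$. Because $\log f(x)+x^2/2$ is convex, $g$ jumps upward at the breakpoints.

For a convex Lipschitz function $G$, let

$$h(x)=\int_0^1\mathrm E\,G'\big(\rho x+\sqrt{1-\rho^2}\,N\big)\,d\rho .$$

This function is bounded and nondecreasing. It is the continuously differentiable solution of Stein's equation $xh(x)-h'(x)=G(x)-\mathrm EG(N)$ (Chen et al., 2011). On each interval, therefore,

$$\{f\,h(g)\}'=f\{g\,h(g)-h'(g)\}=f\{G(g)-\mathrm EG(N)\}.$$

The function $f\,h(g)$ vanishes at $\pm\infty$ and has only upward jumps. Integrating gives $\int fG(g)\le\mathrm EG(N)$.

Let $E=\{x:q_1f(x-\delta)>q_0f(x)\}$ and $F(t)=\int_Ef(x-t)\,dx$. If $E$ or its complement is null, the integral in the lemma is $q_0$ or $q_1$, and the claim holds. Otherwise $0<F<1$, and for every real $z$,

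$$\mp F'(t)=\int_{E-t}(\pm g)f\le zF(t)+\int(\pm g-z)_+f\le zF(t)+\varphi(z)-z\Phi(-z).$$

The choice $z=-\Phi^{-1}\{F(t)\}$ gives $|F'|\le\varphi\{\Phi^{-1}(F)\}$, so $\Phi^{-1}\circ F$ is 1-Lipschitz. With $u=\Phi^{-1}\{F(0)\}$, the integral in the lemma equals

$$q_0\{1-F(0)\}+q_1F(\delta)\le q_0\Phi(-u)+q_1\Phi(u+\delta).$$

The right side is the accuracy of a threshold rule between $\mathrm N(0,1)$ and $\mathrm N(\delta,1)$, so it is at most $1-\varepsilon_0$. ■

**Proof of Proposition 1.** After an affine change of variables, $\boldsymbol\Sigma=\mathbf I_p$ and $\boldsymbol\mu_0=\mathbf 0$. Let $f_0$ be the standard normal density on $\mathbb R^p$, and define

$$f_m(\mathbf x)=\max\{\Pr(Y_m=0)f_{m-1}(\mathbf x),\ \Pr(Y_m=1)f_{m-1}(\mathbf x-\boldsymbol\delta_m)\}.$$

Then $\mathrm{Acc}=\int f_M$. On each line parallel to $\boldsymbol\delta_m$, the function $f_{m-1}$ has the form required by Lemma A.1. (If $\boldsymbol\delta_m=\mathbf 0$, use any direction.) Fubini's theorem gives $\int f_m\le(1-\varepsilon_m)\int f_{m-1}$, and the inequality follows. If the $\boldsymbol\delta_m$ are orthogonal, the problem splits into $M$ independent two-class problems, which gives equality. ■

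### B.2 Proof of Proposition 2

We first show that

$$x,x'\in\mathcal C\ \text{ and }\ d(x,x')\le2R_i\quad\Longrightarrow\quad z_i(x)=z_i(x'). \tag{A.1}$$

By (2), the point $z_i(x')$ is within distance $\rho_i+2R_i$ of $x$. So $z_i(x)$ comes no later than $z_i(x')$ in the ordering. The same holds with $x$ and $x'$ exchanged, which proves (A.1).

The proposition is clear if $\mathcal C$ is empty. Otherwise, take neighbors $y,y'$, labeled so that $d_y\le d_{y'}\le d_y+1$. If $R_i>d_{y'}$, then

$$d(y^*,y'^*)\le d_y+1+d_{y'}\le2R_i,$$

and (A.1) gives $z_i(y'^*)=z_i(y^*)$. If $R_i\le d_{y'}$, every ramp vanishes at $R_i-d_{y'}$. In both cases, block $i$ of $\boldsymbol\mu_{y'}$ equals $\mathbf g_{i,z_i(y^*)}(R_i-d_{y'})$.

It follows that block $i$ can differ between $\boldsymbol\mu_y$ and $\boldsymbol\mu_{y'}$ only if $d_{y'}=d_y+1$ and $R_{i+1}\le d_y<R_i$. This holds for at most one $i$, and the difference is then a single ramp increment. The block $\lambda y$ changes by $\lambda$ in one coordinate. Since $\lambda^2+\eta^2=\Delta^2$, the result follows. ■

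### B.3 Proof of Proposition 3

We use (A.2) below. In (a), $k\to0$, and the orthogonal model has accuracy at least $1-k$.

In (b), $\mathrm{Acc}^*$ is nondecreasing in $\Delta$, so we may assume equality in the condition on $\Delta^2$. Then $k\asymp(\log M)^{17/8}$ and $\Psi\ge\sqrt k$ for large $M$. Theorem 1(i) gives $-\log\mathrm{Acc}^*\ge b(\log M)^{1/16}$.

In (c), $k=M^{1-\gamma/8+o(1)}$ and $\sqrt k\le\Psi\le2\sqrt k$ for large $M$. Both parts of Theorem 1 apply. ■

### B.4 Proof of Proposition 4

Assumption **A1** always holds with $s=p$. Apply Lemma A.2 below with $Q=\pi$. Then $T=0$, so $k\le C(1+\Delta^2)\sum_y\pi_y\log(1/\alpha_y)$. ■

### B.5 Proof of Proposition 5

*Upper bound on accuracy.* Let $V(j)$ be the size of a Hamming ball of radius $j$ in $\{0,1\}^M$. If $d(y,y')\le j$, iterating (5) gives

$$P_{y'}(\phi=y)\ge\Phi\{\Phi^{-1}(\alpha_y)-j\Delta\}.$$

The left sides sum to at most $2^M$ over all such ordered pairs. The right side is convex in $\alpha_y$, so Jensen's inequality yields

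$$\Phi^{-1}(\mathrm{Acc})\le j\Delta+\Phi^{-1}\{1/V(j)\}.$$

Take $j=\lfloor\log M/(2\Delta^2)\rfloor$. Then $\log V(j)\sim j\log M$, and the right side is $-\{1+o(1)\}\log M/(2\Delta)$. This proves the first inequality.

*Lower bound on accuracy.* Put $t=\Delta^{-1}\log M+\Delta/2$ and $q=\Delta\varphi(t)<1$. With probability $q$, let $\mathbf X$ be $y$ with each bit flipped independently with probability $1/(M+1)$. Otherwise let $\mathbf X$ be a blank symbol. The accuracy is at least $q/e$, which has the required size.

To check (5), let $x=P_{y'}(E)<x'=P_y(E)$. Then

$$x'\le Mx,\qquad1-x\le M(1-x'),\qquad x'-x\le q.$$

The function $G(x)=\Phi\{\Phi^{-1}(x)+\Delta\}$ has $G(0)=0$ and $G'\ge M$ on $(0,\Phi(-t)]$. There are three cases.

- If $x\le\Phi(-t)$, then $x'\le Mx\le G(x)$.
- If $1-x'\le\Phi(-t)$, then $1-x\le G(1-x')$, which is equivalent to $x'\le G(x)$.
- Otherwise $x$ and $x'$ lie in $(\Phi(-t),\Phi(t))$, and $\Phi^{-1}(x')-\Phi^{-1}(x)\le q/\varphi(t)=\Delta$. ■

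## Appendix C. Proof of Theorem 1

### C.1 Preliminaries

We use three published results about Gaussian measure.

**Mills' ratio.** Uniformly over $x\ge0$,

$$\Phi(-x)\asymp e^{-x^2/2}/(1+x). \tag{A.2}$$

In particular, $\Phi(-x)\asymp\Phi(-x')$ when $x,x'\ge0$ and $|x^2-x'^2|\le1$.

**Reverse hypercontractivity** (Borell, 1982). For independent $N_1,N_2$, a Borel set $E\subseteq\mathbb R^p$ and $\tau\in(0,1)$,

$$\mathrm E\log\Pr\big(\sqrt{1-\tau}\,N_1+\sqrt\tau\,N_2\in E\mid N_1\big)\ge\tau^{-1}\log\Pr(N_1\in E). \tag{A.3}$$

This is the inequality $\|T_\rho f\|_0\ge\|f\|_{1-\rho^2}$ for the Gaussian noise operator $T_\rho$, applied to an indicator.

**Vitale's inequality** (Vitale, 1996). For a finite set $\mathcal V\subset\mathbb R^p$,

$$\log\mathrm E\exp\max_{\mathbf v\in\mathcal V}\big(\mathbf v^\top N-\|\mathbf v\|^2/2\big)\le\mathrm E\max_{\mathbf v\in\mathcal V}\mathbf v^\top N. \tag{A.4}$$

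Throughout, $D=1+\Delta^2$. For $\mathbf W\in\mathbb R^M$ and $y\in\mathcal S\subseteq\{0,1\}^M$, define

$$\mathrm{rank}(y;\mathcal S)=\#\{y'\in\mathcal S:\|\mathbf W-\lambda y'\|\le\|\mathbf W-\lambda y\|\}.$$

For any $n$, at most $n$ points of $\mathcal S$ have rank at most $n$.

### C.2 Proof of Theorem 1

Part (i) rests on one lemma and part (ii) on three. They are proved in Section C.3.

**Lemma A.2** *Assume **A1**–**A3**. For any classifier and any distribution $Q$ on $\mathcal Y$, put*

$$L=\sum_yQ_y\log(1/\alpha_y),\qquad T=\lfloor4\,\mathrm{KL}(Q\|\pi)/v_\pi^2\rfloor.$$

*Then*

$$k\le C\Big[D(L+T)+\min\big\{D\Delta^2T^2,\ \Delta T\sqrt{Ds\log p}\big\}\Big].$$

**Lemma A.3** *If the $J$ orderings are independent and uniformly random, then for every $y$,*

$$\Pr(y\in\mathcal C)\ge2^{-J}\,16^{-2\sum_iiR_i}.$$

**Lemma A.4** *Let $\mathbf W=\lambda y+N$. Let $\mathcal S_0=\{0,1\}^M$, and for $i\ge1$ let $\mathcal S_i$ be any fixed Hamming sphere of radius $\rho_i$ that contains $y$. There is an absolute constant $C_0\ge1$ such that*

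$$\mathrm E\log\mathrm{rank}(y;\mathcal S_i)\le C_0k\,4^{-i}\qquad\text{for all }i\ge0.$$

**Lemma A.5** *Let $H\ge1$ and $p\ge e^4$. There are a positive integer $r(H)\le68\,\psi(H)/\eta$ and a random vector $\boldsymbol\xi$ of dimension at most $6Hp^{1/4}$ with two properties. Every value of $\boldsymbol\xi$ is the endpoint of a ramp of duration $r(H)$. For an independent copy $\boldsymbol\xi'$,*

$$\mathrm E\exp(-\|\boldsymbol\xi-\boldsymbol\xi'\|^2/8)\le e^{-H}.$$

**Proof of Theorem 1(i).** Take the joint Bayes' rule, and write $\mathrm{Acc}=\sum_y\pi_y\alpha_y=e^{-K}$. The distribution $Q_y=e^K\pi_y\alpha_y$ satisfies $\mathrm{KL}(Q\|\pi)+L=K$. Hence $L\le K$ and $T\le4K/v_\pi^2$. By Lemma A.2, either $DK\ge bk$, or both

$$D\Delta^2K^2\ge bk\qquad\text{and}\qquad\Delta K\sqrt{Ds\log p}\ge bk .$$

In the second case $K\ge b\,\psi(k)/(\Delta\sqrt D)$. Since $\Delta\sqrt D\le\min(\Delta,1)D$, both cases give $K\ge b\Psi/D$. ■

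**Proof of Theorem 1(ii).** The orthogonal model has $-\log\mathrm{Acc}\le2k$, and $\Psi\ge\min(k,\sqrt k)$. It therefore suffices to find a model with $-\log\mathrm{Acc}\le C\psi(k)/\eta$ when $k\ge k_0$, where $k_0$ is a large absolute constant. In this case $p\ge M^2\ge k_0^2$.

*The random model.* Let $J$ be the smallest positive integer with $C_0k4^{-J}\le1/12$, so that $J\le C\log k$. For $i\in[J]$, put

$$h_i=32C_0k\,2^{-i},\qquad H_i=h_i+i+3,\qquad r_i=r(H_i).$$

Draw the orderings as in Lemma A.3. Independently for each $(i,z)$, draw $\boldsymbol\xi_{i,z}$ from Lemma A.5 with $H=H_i$, and let $\mathbf g_{i,z}$ be a ramp of duration $r_i$ with that endpoint.

The number of predictors used in (3) is at most

$$M+6p^{1/4}\sum_iH_i\le M+CMp^{1/4}\le Cp^{3/4},$$

which is at most $p$ if $k_0$ is large enough. By Proposition 2, every realization satisfies **A1** and **A2**. Assumption **A3** holds because $\pi$ is uniform.

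*A classifier.* Let $\mathbf W$ be the first $M$ coordinates of $\mathbf X$, and let $\mathcal S_0=\{0,1\}^M$. For $i=1,\ldots,J$, do the following.

1. List the points of $\mathcal S_{i-1}$ whose rank in $\mathcal S_{i-1}$ is at most $e^{h_i}$.
2. Among the centers $z_i(y')$ of the listed points $y'$, let $\widehat z_i$ be the one whose endpoint $\boldsymbol\xi_{i,\widehat z_i}$ is nearest to block $i$ of $\mathbf X$.
3. Let $\mathcal S_i$ be the Hamming sphere of radius $\rho_i$ about $\widehat z_i$.

Finally, output the point of smallest rank in $\mathcal S_J$.

*Its error on the core.* Condition on the orderings and on $\mathbf Y=y\in\mathcal C$. Then $\mathbf W=\lambda y+N$, and block $i$ of $\mathbf X$ has mean $\boldsymbol\xi_{i,z_i(y)}$. Let $\mathcal S_0^\circ=\mathcal S_0$, and let $\mathcal S_i^\circ$ be the sphere of radius $\rho_i$ about $z_i(y)$. By (2), each $\mathcal S_i^\circ$ contains $y$. The classifier outputs $y$ unless one of the following events occurs.

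- For some $i$, $\mathrm{rank}(y;\mathcal S_{i-1}^\circ)>e^{h_i}$. By Lemma A.4 and Markov's inequality, this has probability at most $2^{-i-3}$ at level $i$.
- For some $i$, a wrong center from the list built on $\mathcal S_{i-1}^\circ$ has its endpoint at least as near to block $i$ as the true endpoint. This list is independent of the endpoints and of the noise in block $i$. Given endpoints $\boldsymbol\xi,\boldsymbol\xi'$, one comparison fails with probability at most $\exp(-\|\boldsymbol\xi-\boldsymbol\xi'\|^2/8)$. By Lemma A.5, the probability at level $i$ is at most $e^{h_i-H_i}=e^{-i-3}$.
- $\mathrm{rank}(y;\mathcal S_J^\circ)\ge2$. By Lemma A.4, this has probability at most $1/(12\log2)<1/8$.

The total probability is less than $1/2$.

*The accuracy.* We average over the random model and apply Lemma A.3. Some realization then satisfies

$$-\log\mathrm{Acc}\le(J+1)\log2+2\log(16)\sum_iiR_i\le C\sum_ii^2r_i\le\frac C\eta\sum_ii^2\psi(H_i).$$

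The function $\psi$ is subadditive and satisfies $\psi(2^{-i}x)\le2^{-i/2}\psi(x)$. Hence

$$\psi(H_i)\le32C_0\,2^{-i/2}\psi(k)+2(i+3).$$

The last sum is thus at most $C\{\psi(k)+J^4\}$. Since $J^4\le C\sqrt k\le C\psi(k)$, the proof is complete. ■

### C.3 Proofs of Lemmas

**Proof of Lemma A.2.** We may assume $L<\infty$. After whitening and centering, class $y$ has identity covariance and mean $\mathbf m_y=\boldsymbol\Sigma^{1/2}\boldsymbol\beta_y$. Put

$$\tau=\frac1{4D},\qquad\varepsilon'=\Phi(-\sqrt D/2).$$

In this proof, $\mathbf Y$ has distribution $Q$. We show that $\mathbf Y$ is easy to recover from its noisy mean, that a nearby label $\mathbf Y'$ is hard to recover from its own, and then compare the two.

*Step 1: $\mathbf Y$ is easy to recover at a slightly lower noise level.* For each $\mathbf w$, the numbers

$$q(y\mid\mathbf w)=\Pr\{\phi(\mathbf w+\sqrt\tau N_2)=y\}$$

form a distribution on $\mathcal Y$. Let $\mathbf W_0=\mathbf m_{\mathbf Y}+\sqrt{1-\tau}\,N_1$. Entropy is at most cross-entropy. Applying (A.3) to the sets $\phi^{-1}(y)-\mathbf m_y$ therefore gives

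$$\mathrm H(\mathbf Y\mid\mathbf W_0)\le-\mathrm E\log q(\mathbf Y\mid\mathbf W_0)\le L/\tau. \tag{A.5}$$

*Step 2: construction of $\mathbf Y'$.* Start the Gibbs sampler for $\pi$ at $\mathbf Y$. Each step picks $m$ uniformly and redraws coordinate $m$ from $\pi(\cdot\mid y_{-m})$. Let $Q_t$ be the distribution after $t$ steps, and put

$$e_t=\frac1M\sum_{m=1}^M\mathrm E_{y\sim Q_t}\,\mathrm{KL}\{Q_t(\cdot\mid y_{-m})\,\|\,\pi(\cdot\mid y_{-m})\}.$$

By the chain rule, redrawing coordinate $m$ lowers the divergence from $\pi$ by exactly the $m$-th expectation in this sum. Convexity of the divergence then gives

$$\mathrm{KL}(Q_{t+1}\|\pi)\le\mathrm{KL}(Q_t\|\pi)-e_t .$$

So some $t\in\{0,\ldots,T\}$ has $e_t\le\mathrm{KL}(Q\|\pi)/(T+1)\le v_\pi^2/4$. Let $\mathbf Y'$ be the state at that time. Then $d(\mathbf Y,\mathbf Y')\le T$.

Call $(m,y_{-m})$ *regular* if its divergence in the definition of $e_t$ is at most $v_\pi^2/2$. By Markov's inequality, $(m,\mathbf Y'_{-m})$ is regular with probability at least $1/2$ when $m$ is uniform. By Pinsker's inequality and **A3**, every category of $Y'_m$ has conditional probability at least $v_\pi/2$ given a regular pair.

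*Step 3: $\mathbf Y'$ is hard to recover.* Let $\mathbf W'=\mathbf m_{\mathbf Y'}+\sqrt{1-2\tau}\,N$, with $N$ independent of $(\mathbf Y,\mathbf Y')$. At this noise level, the squared Mahalanobis distance between neighbors is at most

$$\Delta^2/(1-2\tau)\le\Delta^2(1+4\tau)\le D.$$

The minimum of two neighboring densities therefore integrates to at least $2\varepsilon'$. Given a regular pair, it follows that the Bayes error for $Y'_m$ is at least $v_\pi\varepsilon'$. The entropy of a distribution is at least one minus its largest mass, so

$$\mathrm H(\mathbf Y'\mid\mathbf W')\ge\sum_{m=1}^M\mathrm H(Y'_m\mid\mathbf W',\mathbf Y'_{-m})\ge\tfrac12v_\pi M\varepsilon'. \tag{A.6}$$

*Step 4: comparison.* Put $\mathbf V=\mathbf m_{\mathbf Y}-\mathbf m_{\mathbf Y'}$ and $\mathbf U=\mathbf V+\sqrt\tau N'$, with $N'$ independent of everything else. The pair $(\mathbf Y,\mathbf W'+\mathbf U)$ has the same law as $(\mathbf Y,\mathbf W_0)$. Also, $\mathbf U$ is independent of $(\mathbf Y,\mathbf W')$ given $\mathbf V$. With (A.5), this yields

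$$\begin{aligned}\mathrm H(\mathbf Y'\mid\mathbf W')&\le\mathrm H(\mathbf Y'\mid\mathbf Y)+\mathrm H(\mathbf Y\mid\mathbf W',\mathbf U)+\mathrm I(\mathbf Y;\mathbf U\mid\mathbf W')\\&\le\mathrm H(\mathbf Y'\mid\mathbf Y)+L/\tau+\mathrm I(\mathbf V;\mathbf U).\end{aligned} \tag{A.7}$$

Assumption **A3** implies $c_m\le1/v_\pi$. For any $x\in(0,1]$, a Hamming ball of radius $T$ thus has at most $x^{-T}(1+x/v_\pi)^M$ points. Taking $x=v_\pi^2\varepsilon'/4$ and using (A.2), we get

$$\mathrm H(\mathbf Y'\mid\mathbf Y)\le T\log\frac4{v_\pi^2\varepsilon'}+\tfrac14v_\pi M\varepsilon'\le CDT+\tfrac14v_\pi M\varepsilon'. \tag{A.8}$$

We bound $\mathrm I(\mathbf V;\mathbf U)$ in two ways. Both use the fact that it is at most $\mathrm E\,\mathrm{KL}\{\mathrm N(\mathbf V,\tau\mathbf I_p)\,\|\,P\}$ for any distribution $P$. First take $P=\mathrm N(\mathbf 0,\tau\mathbf I_p)$. Since $\|\mathbf V\|\le T\Delta$,

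$$\mathrm I(\mathbf V;\mathbf U)\le T^2\Delta^2/(2\tau). \tag{A.9}$$

Next, let $\mathcal V$ be the support of $\mathbf V$. Take $P$ with density proportional to the maximum over $\mathbf v\in\mathcal V$ of the $\mathrm N(\mathbf v,\tau\mathbf I_p)$ densities. Each divergence is at most the logarithm of the normalizing constant. This logarithm is the left side of (A.4) for the set $\mathcal V/\sqrt\tau$, so

$$\mathrm I(\mathbf V;\mathbf U)\le\tau^{-1/2}\,\mathrm E\max_{\mathbf v\in\mathcal V}\mathbf v^\top N .$$

For $S\subseteq[p]$ of size $\min(s,p)$, let $\boldsymbol\Pi_S$ be the orthogonal projection onto the span of the columns of $\boldsymbol\Sigma^{1/2}$ indexed by $S$. By **A1** and **A2**, each $\mathbf v\in\mathcal V$ is a sum of at most $T$ vectors of norm at most $\Delta$, each lying in the range of some $\boldsymbol\Pi_S$. Hence $\mathbf v^\top N\le T\Delta\max_S\|\boldsymbol\Pi_SN\|$.

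There are at most $p^s$ sets $S$. Each $\|\boldsymbol\Pi_SN\|$ is a 1-Lipschitz function of $N$ with mean at most $\sqrt s$. By Gaussian concentration, the maximum has mean at most $\sqrt s+\sqrt{2s\log p}$. Therefore

$$\mathrm I(\mathbf V;\mathbf U)\le3T\Delta\sqrt{s\log p}\,/\sqrt\tau. \tag{A.10}$$

Combining (A.6)–(A.10) gives

$$\tfrac14v_\pi M\varepsilon'\le4DL+CDT+\min\big\{2D\Delta^2T^2,\ 6\Delta T\sqrt{Ds\log p}\big\}.$$

By (A.2), $\varepsilon'\ge b\varepsilon$, which proves the lemma. ■

**Proof of Lemma A.3.** Let $V(j)$ be the size of a ball of radius $j$ in $\{0,1\}^M$. The center $z_i(y)$ is uniform on the ball of radius $\rho_i+2R_i$ about $y$. Hence

$$\Pr\{d(y,z_i(y))=\rho_i\}=\binom M{\rho_i}\Big/V(\rho_i+2R_i).$$

For $1\le j\le M/16$, we have $\binom M{j-1}\le\binom Mj/15$. It follows that $\binom M{\rho_i}\ge V(\rho_i)/2$.

For $\rho_i\le j<M$,

$$\frac{V(j+1)}{V(j)}\le1+\frac{M-j}{j+1}\le\frac{M+1}{\rho_i+1}\le16^i,$$

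and the ratio equals one for $j\ge M$. The probability above is thus at least $16^{-2iR_i}/2$. The levels are independent, so the bounds multiply. ■

**Proof of Lemma A.4.** Let $\zeta_m$ be the log-likelihood ratio, based on $W_m$, of the flipped bit against the true bit. The $\zeta_m$ are independent $\mathrm N(-\lambda^2/2,\lambda^2)$ variables. We claim that for every $u>0$,

$$\mathrm E\log(1+ue^{\zeta_m})\le\sqrt u\,e^{-\lambda^2/8}\min\{1,\sqrt{2\pi}/\lambda\}\le C\sqrt u\,\varepsilon. \tag{A.11}$$

The first term of the minimum follows from $\log(1+x)\le\sqrt x$. For the second, the density of $\zeta_m$ is at most $e^{-\lambda^2/8}e^{-x/2}/(\lambda\sqrt{2\pi})$, and

$$\int\log(1+ue^x)\,e^{-x/2}\,dx=2\pi\sqrt u .$$

The last inequality in (A.11) follows from (A.2), because $\Delta^2-\lambda^2\le1/4$.

The point obtained from $y$ by flipping a set $F\subseteq[M]$ is counted in the rank only if $\sum_{m\in F}\zeta_m\ge0$. For $i=0$, the rank is thus at most $\prod_m(1+e^{\zeta_m})$, and (A.11) with $u=1$ gives the result.

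For $i\ge1$, let $S$ be the set of $\rho_i$ coordinates at which $y$ differs from the center of $\mathcal S_i$. The flipped point stays on the sphere only if $|F\cap S|=|F\setminus S|$. Consequently, for any $u>0$,

$$\mathrm{rank}(y;\mathcal S_i)\le\sum_Fu^{|F\cap S|-|F\setminus S|}\prod_{m\in F}e^{\zeta_m}=\prod_{m\in S}(1+ue^{\zeta_m})\prod_{m\notin S}(1+u^{-1}e^{\zeta_m}).$$

Take $u=16^i$. By (A.11), the expected logarithm is at most $C\varepsilon(4^i\rho_i+4^{-i}M)\le2Ck4^{-i}$. ■

**Proof of Lemma A.5.** Put

$$\ell=\min\{H,\tfrac14\log p\}\ge1,\qquad q=\lceil H/\ell\rceil\le2H/\ell,\qquad B=\lceil2e^\ell\rceil\le3p^{1/4}.$$

Let $\boldsymbol\xi$ consist of $q$ independent sections of length $B$. In each section, one uniformly chosen entry equals $3\sqrt\ell$ and the others are zero. The dimension is $qB\le6Hp^{1/4}$, and

$$\mathrm E\exp(-\|\boldsymbol\xi-\boldsymbol\xi'\|^2/8)\le(B^{-1}+e^{-9\ell/4})^q\le e^{-q\ell}\le e^{-H}.$$

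To build a ramp, let $n=\min(s-1,q)$ and split the nonzero entries into $\lceil q/n\rceil$ groups of size at most $n$. Raise one group at a time, changing each of its entries by at most $\eta/\sqrt n$ per step. This takes

$$r(H)=\lceil q/n\rceil\,\big\lceil3\sqrt{\ell n}/\eta\big\rceil\le12\,q\sqrt{\ell/n}\,/\eta$$

steps. If $n=q$, then $\eta\,r(H)\le12\sqrt{2H}$. Otherwise $n=s-1\ge s/2$, and

$$\eta\,r(H)\le\frac{34H}{\sqrt{s\ell}}\le\max\left\{34\sqrt H,\ \frac{68H}{\sqrt{s\log p}}\right\}.$$

In both cases $r(H)\le68\,\psi(H)/\eta$. ■
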